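# Mediation Analysis of Random Objects without Positivity: A Sharp Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When a mediator is a curve, an image or a distribution, its laws at different exposures can be mutually singular. The mediator then determines the exposure, and the positivity condition behind nonparametric mediation analysis fails. We study what can still be learned in an additive outcome model with Hilbert-embedded outcomes. We replace positivity by *overlap of order $p$*: laws at exposures $\delta$ apart overlap after a transport of size $\delta^p$. If the mediator component is $\beta$-Hölder, $0<\beta\le1$, and $\beta p>1$, the natural effects are identified between any exposures joined by a rectifiable curve in the support. This can fail whenever $p>1$ and $\beta p\le1$. Under additional kernel assumptions, we give a consistent estimator and finite-sample confidence regions.

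For a known Gaussian mediator law, with mean linear in a scalar exposure and a regularity condition that fixes $p$, we find the minimax risk of the indirect effect up to constants for every number of equally spaced exposure levels. With a continuous uniform exposure, it is $n^{-(\beta p-1)/(2\beta p)}$ if $\beta p>1$ and $(\log n)^{-\beta(p-1)/2}$ otherwise. With a binary exposure, it is always logarithmic. If the Gaussian law is unknown, a corrected ridge estimator keeps a polynomial rate for the continuous exposure whenever $\beta p>1$. It attains the minimax rate under a trace condition that is automatic for $\beta=1$.

## 1 Introduction

Mediation analysis splits the effect of an exposure into a natural indirect effect (NIE), which passes through a mediator, and a natural direct effect (NDE). Nonparametric identification and efficient estimation of these effects rely on positivity: mediator values that occur at one exposure must also occur at the other (Imai et al., 2010; Tchetgen Tchetgen and Shpitser, 2012).

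Tan, Li and Xue (2026) recently extended mediation analysis to exposures, mediators and outcomes in metric spaces. Their framework, ROMA, embeds the outcome in a Hilbert space and models its regression as a sum $\gamma(X)+\Psi(M)$, with components described by reproducing kernel Hilbert spaces (RKHSs). They impose no positivity condition. Their rates rest on a source condition for the joint regression operator, which leaves open how dependence between $X$ and $M$ limits the separation of the two pathways.

This question is acute for random objects. Overlap is already restrictive in high dimensions (D'Amour et al., 2021). In infinite dimensions, two Gaussian laws are either equivalent or singular (Bogachev, 1998), which is why functional data can permit perfect classification (Delaigle and Hall, 2012). For example, let
$$M(t)=X+B(t),\qquad 0\le t\le1,\tag{1}$$
where $B$ is a Brownian motion. Since $X=M(0)$, every direct effect can be rewritten as an effect of the mediator. Only the regularity of $\Psi$ distinguishes the two explanations. Yet a Hölder regression on a function space can typically be estimated only at a logarithmic rate (Mas, 2012).

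We show that the effects can nevertheless be estimated at polynomial rates. In (1), suppose $\Psi$ is Lipschitz on $L^2[0,1]$. The minimax error for the NIE is then of order $n^{-1/4}$ if $X$ is uniform on $[0,1]$, and of order $(\log n)^{-1/2}$ if $X$ is binary. For $\beta$-Hölder $\Psi$, the advantage of a continuous exposure disappears exactly when $\beta\le1/2$.

The closest earlier work is Zhang, Chen and Giessing (2024). They identify dose-response curves without global positivity by integrating a derivative in an additive confounding model. We borrow their idea of accumulating local comparisons. Their covariates are Euclidean and nearby exposures share covariate values, whereas in (1) the laws at any two exposures are singular. Armstrong and Kolesár (2021) and Mou et al. (2023) use regularity of the outcome regression to handle limited overlap, in the tradition of Donoho (1994). Linear functional mediation goes back to Lindquist (2012), and estimation of linear functionals in functional linear regression to Cai and Hall (2006). To our knowledge, neither the threshold nor the dependence on the number of exposure levels found here appears in this literature.

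Our contributions, all for the additive model, are as follows.

- **A sharp condition for identification.** Under overlap of order $p$ and $\beta$-Hölder regularity, $\beta p>1$ identifies both effects along rectifiable curves of exposures, in arbitrary complete separable metric spaces. The inequality cannot be relaxed (Theorem 1).
- **Estimation and inference for general objects.** Under RKHS assumptions of the kind used in ROMA, an additive kernel estimator is consistent above this threshold without knowledge of the mediator law. Given bounds on the operator norms and the noise, it yields confidence regions without resampling (Theorem 2).
- **Exact minimax rates.** For a known Gaussian location model, we give matching upper and lower bounds over Hölder classes, on both sides of the threshold and for every number of equally spaced exposure levels (Theorem 3).
- **Unknown mediator laws.** With a Gaussian mediator, a uniform exposure and $\beta p>1$, a corrected linear estimator has a polynomial rate over the whole nonlinear class. It is minimax under a trace condition (Theorem 4).

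Section 2 presents the model and identification. Section 3 defines the estimators, Section 4 gives their properties, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Causal Framework and Identification

### 2.1 Model and Causal Estimands

Let $(\Omega_X,d_X)$ and $(\Omega_M,d_M)$ be complete separable metric spaces. As in Tan et al. (2026), the outcome is represented by its image $V$ in a separable Hilbert space $\mathcal H\ne\{0\}$. Write $M(z)$ and $V(z,m)$ for the potential mediator and outcome. We observe $n$ independent copies of $(X,M,V)$, where $M=M(X)$ and $V=V(X,M)$.

**Assumption 1.** We have $V(z,m)=\gamma(z)+\Psi(m)+W$, where $\mathbb E[W\mid X,M]=0$, $\gamma$ is continuous, and
$$\|\Psi(m)-\Psi(m')\|\le L\,d_M(m,m')^\beta$$
for some $L<\infty$ and $\beta\in(0,1]$. The law $G_z$ of $M(z)$ has a finite first moment, is weakly continuous in $z$, and is a version of the law of $M$ given $X=z$.

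Put $\psi(z)=\int\Psi\,dG_z$. For exposures $x$ and $x^*$,
$$\mathrm{NIE}=\psi(x)-\psi(x^*),\qquad \mathrm{NDE}=\gamma(x)-\gamma(x^*).$$
We call these effects *identified* if any two pairs $(\gamma,\Psi)$ that satisfy Assumption 1 with the same $\beta$, and give the same $\mathbb E[V\mid X,M]$, give the same effects. Their sum is a contrast in the regression of $V$ on $X$ alone, so we concentrate on estimating the NIE.

### 2.2 Identification of Causal Effects

Let $\mathcal W_1$ denote the 1-Wasserstein distance between laws on $\Omega_M$.

**Assumption 2 (Overlap of order $p$).** There are $A<\infty$ and jointly measurable probability densities $r_{z,z'}$ with respect to $G_z$ such that, for all $z,z'$,
$$\int r_{z,z'}^2\,dG_z\le A,\qquad \mathcal W_1(r_{z,z'}G_z,\;G_{z'})\le A\,d_X(z,z')^p .$$

Under positivity with bounded density ratios, no transport is needed and the assumption holds for every $p$. At the other extreme, a deterministic Lipschitz mediator satisfies it with $p=1$. Intermediate values measure how much of a change in exposure can be imitated by reweighting the mediator noise.

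**Assumption 3.** The exposures $x$ and $x^*$ are joined by a curve $\Gamma$ of finite length in the support of $X$.

**Theorem 1.**

(a) *Under Assumptions 1–3, if $\beta p>1$, then the NIE and NDE are identified.*

(b) *For every $p>1$ there is a model $M=Xa+U$ in $\ell^2$, with $X$ uniform on $[0,1]$ and independent of $U$, that satisfies Assumption 2 and whose laws $G_z$ have pairwise disjoint supports. In this model, the effects for $(x,x^*)=(1,0)$ are identified if and only if $\beta p>1$.*

Comparing exposures $\delta$ apart incurs a bias of order $\delta^{\beta p}$, and about $1/\delta$ comparisons connect $x^*$ to $x$. The same count underlies the integral of Young (1936). Part (b) is in the spirit of the function of Whitney (1935), which varies along a connected set of critical points.

### 2.3 Gaussian Mediators

For exact rates we take $(x,x^*)=(1,0)$ and let $\Omega_M$ be a separable Hilbert space.

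**Assumption 4.** For $z\in[0,1]$, $M(z)=a_0+za+U$, where $U\sim\mathcal N(0,\Sigma)$ is independent of $X$, $\operatorname{tr}\Sigma\le1$ and $\|a\|\le1$. For some $s\in(0,1)$ and $c_0,C_0>0$,
$$c_0\epsilon^s\le k(\epsilon):=\epsilon\,\|(\Sigma+\epsilon^2)^{-1/2}a\|\le C_0\epsilon^s,\qquad 0<\epsilon\le1 .$$
In this model we set $p=1/(1-s)$.

Thus $\beta p>1$ means $\beta+s>1$. Define
$$w_\epsilon=(\Sigma+\epsilon^2)^{-1}a,\qquad r^\epsilon_\delta(U)=\exp\{\delta\langle w_\epsilon,U\rangle-\tfrac12\delta^2\|\Sigma^{1/2}w_\epsilon\|^2\}.$$
Since $a-\Sigma w_\epsilon=\epsilon^2w_\epsilon$,
$$\|a-\Sigma w_\epsilon\|^2+\epsilon^2\|\Sigma^{1/2}w_\epsilon\|^2=\epsilon^2\langle w_\epsilon,a\rangle=k(\epsilon)^2.\tag{2}$$
By the Cameron–Martin formula, reweighting the law of $U$ by $r^\epsilon_\delta$ shifts it by $\delta\Sigma w_\epsilon$.

**Lemma 1.** *Under Assumption 4, the laws $G_z$ are pairwise singular and have overlap of order $p$.*

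**Example 1 (Functional mediators).** Let $\Sigma$ have eigenvalues of order $j^{-\alpha}$, $\alpha>1$, and let the squared coefficients of $a$ in the eigenbasis be of order $j^{-b}$, $1<b<\alpha+1$. Then $s=(b-1)/\alpha$. When the exposure effect is as rough as the noise, $b=\alpha$ and $p=\alpha$. Model (1) has $\alpha=b=p=2$.

**Example 2 (Distributional mediators).** Assumption 2 passes to Lipschitz images of the mediator, by Jensen's inequality. Map a curve $m\in L^2[0,1]$ to the distribution with quantile function $u\mapsto\int_0^u\log(1+e^{m(t)})\,dt$. This map into the 2-Wasserstein space is Lipschitz and injective. Applied to Example 1, it gives distribution-valued mediators with singular laws and overlap of order $p$.

## 3 Estimation

### 3.1 Estimation within the Additive RKHS Model

Let $\kappa_X,\kappa_M$ be continuous kernels bounded by one, with feature maps $\tau_X,\tau_M$. Put $\Phi(z)=\int\tau_M\,dG_z$.

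**Assumption 5.** For some $L_0\ge1$ there are linear operators of norm at most $L_0$ such that
$$\gamma=R_{VX}\tau_X,\qquad\Psi=R_{VM}\tau_M,\qquad\Phi=R_{MX}\tau_X.$$
Moreover, $\|\tau_M(m)-\tau_M(m')\|\le L_0\,d_M(m,m')^\beta$ and $\mathbb E[\|W\|^2\mid X,M]\le L_0^2$.

This is an uncentered form of the operator model of Tan et al. (2026). Where they are positive definite, Gaussian kernels have $\beta=1$, while Laplacian and distance-induced kernels have $\beta=1/2$. Define successively
$$P_n^2=\min_{v\in\mathbb R^n}\Big\|\sum_iv_i\tau_X(X_i)-\tau_X(x)+\tau_X(x^*)\Big\|^2+|v|^2,$$
$$Q_n^2=\min_{\omega\in\mathbb R^n}\Big\|\sum_i\omega_i\tau_X(X_i)\Big\|^2+\Big\|\sum_i(\omega_i-v_i)\tau_M(M_i)\Big\|^2+|\omega|^2,$$
where the second line uses the minimizer $v$ of the first. With Gram matrices $\mathbf K_X,\mathbf K_M$ and $d_i=\kappa_X(X_i,x)-\kappa_X(X_i,x^*)$, the minimizers and the estimator are
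$$v=(\mathbf K_X+I)^{-1}d,\qquad\omega=(\mathbf K_X+\mathbf K_M+I)^{-1}\mathbf K_Mv,\qquad\widehat{\mathrm{NIE}}_{\rm ker}=\sum_i\omega_iV_i .$$
This is a two-stage additive ridge estimator of the ROMA type with fixed ridge parameters. We have written it in the balancing form of Hirshberg and Wager (2021).

### 3.2 Estimation for Gaussian Mediators

The next two estimators require no kernel model for $\Psi$.

Suppose first that the law of $(X,M)$ is known. Divide $[0,1]$ into $J$ intervals $I_j$ with endpoints $z_{j-1}$ and $z_j=j/J$. For $t\ge1$, put $\epsilon=(Jt)^{-p}$ and $U_i=M_i-a_0-X_ia$, and define
$$\widehat{\mathrm{NIE}}_{J,t}=\frac1n\sum_{i=1}^n\sum_{j=1}^J\frac{1\{X_i\in I_j\}}{P(X\in I_j)}\big\{r^\epsilon_{z_j-X_i}(U_i)-r^\epsilon_{z_{j-1}-X_i}(U_i)\big\}V_i .\tag{3}$$
The weights have conditional mean zero given the exposure, so they remove $\gamma$ without estimating it.

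Now suppose that $(a_0,a,\Sigma)$ is unknown and $X$ is uniform on $[0,1]$. Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$, and regress $M$ on $(1,X)$ by least squares in each. The first gives a slope $\hat a$ and a residual covariance $\hat\Sigma$ with divisor $\nu=n'-2$. The second gives residuals $\hat U_i$. For $\lambda>0$, set
$$R=(\hat\Sigma+\lambda)^{-1},\qquad\eta=1-\nu^{-1}\operatorname{tr}(\hat\Sigma R),\qquad\hat w=\eta R\hat a,$$
$$\widehat{\mathrm{NIE}}_\lambda=\frac1{n'}\sum_{i\in\text{second subsample}}\langle\hat w,\hat U_i\rangle V_i .\tag{4}$$
This is a product-of-coefficients estimator. That linear regression on Gaussian predictors recovers an average derivative is classical (Brillinger, 1983). The factor $\eta$ is a degrees-of-freedom correction of the kind used by Bellec and Zhang (2022).

## 4 Asymptotic Properties

### 4.1 Convergence Rates and Confidence Regions

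Let $\pi(\delta)=\inf_{z\in\Gamma}P\{d_X(X,z)<\delta/2\}$. With $\Delta=\tau_X(x)-\tau_X(x^*)$ and $\Sigma_X=\mathbb E[\tau_X(X)\otimes\tau_X(X)]$, put
$$\rho_n^2=n^{-1}\langle\Delta,(\Sigma_X+n^{-1})^{-1}\Delta\rangle .$$
The quantity $\rho_n$ bounds the error of kernel regression on the exposure alone, up to a constant. It is $O(n^{-1/2})$ when $\kappa_X$ has finite rank.

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold and $\beta p>1$. For every $n$ and $q\in(0,1)$,*
$$P\big\{\|\widehat{\mathrm{NIE}}_{\rm ker}-\mathrm{NIE}\|\le2L_0^2\,q^{-1/2}(P_n+Q_n)\big\}\ge1-q .$$
*Moreover, $\mathbb E\|\widehat{\mathrm{NIE}}_{\rm ker}-\mathrm{NIE}\|$ and $\mathbb E(P_n+Q_n)$ are both at most*
$$C\Big[\rho_n+\inf_{0<\delta\le1}\big\{\delta^{\beta p-1}+(n\delta\pi(\delta))^{-1/2}\big\}\Big],$$
*which tends to zero. Here $C$ depends only on $L_0,A,\beta,p$ and the length of $\Gamma$.*

For a uniform scalar exposure the bound is of order $\rho_n+n^{-(\beta p-1)/(2\beta p)}$. Neither the estimator nor the confidence region uses $p$ or $A$, and no eigenvalue decay is assumed.

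### 4.2 Minimax Rates

For an integer $K\ge1$, let $X$ be uniform on $\{0,1/K,\dots,1\}$. For $K=\infty$, let it be uniform on $[0,1]$. Let $\mathcal P_\beta$ consist of the outcome models in Assumption 1 with
$$L=1,\qquad\|\Psi(a_0)\|\le1,\qquad\sup_z\|\gamma(z)\|\le1,\qquad\mathbb E[\|W\|^2\mid X,M]\le1.$$
For a fixed, known mediator law, define
$$\mathcal R_n(K)=\inf_{\hat\theta}\sup_{\mathcal P_\beta}\mathbb E\|\hat\theta-\mathrm{NIE}\| .$$

**Theorem 3.** *Suppose Assumption 4 holds and $0<\beta\le1$. For all $n\ge2$ and $1\le K\le\infty$,*
$$\mathcal R_n(K)\asymp\begin{cases}n^{-\frac{\beta p-1}{2\beta p}}+K^{1-\beta p}\big\{\log(e+nK^{-2\beta p})\big\}^{-\frac{\beta(p-1)}2},&\beta p>1,\\[6pt](\log n)^{-\frac{\beta(p-1)}2},&\beta p\le1.\end{cases}$$
*The term involving $K$ is zero when $K=\infty$, and the constants depend only on $\beta,s,c_0,C_0$. Estimator (3) attains the upper bounds. The lower bounds hold even if $\gamma$ is known to be linear, and they also hold for the NDE.*

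Above the threshold, any fixed number of exposure levels gives a logarithmic rate. The rate of a continuous exposure is reached exactly when $K$ is at least of order $n^{1/(2\beta p)}$. At or below the threshold, additional levels do not improve the rate. The effects remain identified in that case because the Gaussian laws, although singular, have a common support.

**Remark 1.** No finite amount of smoothness gives a polynomial rate for a binary exposure. If $\Psi$ has derivatives bounded by one up to order $l$, the risk for $K=1$ is still at least of order $(\log n)^{-l(p-1)/2}$. For $K=\infty$ and $\beta=1$, the lower bound $n^{-s/2}$ already holds for linear $\Psi$. With a continuous exposure, an arbitrary Lipschitz outcome model is therefore no harder than a linear one. Both claims are proved in Section S5.

### 4.3 Unknown Mediator Law

**Theorem 4.** *Suppose Assumption 4 holds, $K=\infty$ and $\beta p>1$. Let $\operatorname{tr}(\Sigma^\zeta)\le A_0$ for some $\zeta\in[\beta,1]$, and take $\lambda=(C_*A_0/n)^{1/\zeta}$, where $C_*$ is a sufficiently large absolute constant. Then, for $n\ge n_0$,*
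$$\sup_{\mathcal P_\beta}\mathbb E\|\widehat{\mathrm{NIE}}_\lambda-\mathrm{NIE}\|\le C\,n^{-\frac{\beta p-1}{2\zeta p}},$$
*where $C$ and $n_0$ depend only on $\beta,s,\zeta,C_0,A_0$.*

The choice $\zeta=A_0=1$ is always allowed and uses neither $\beta$ nor $p$. Hence, for a uniform exposure, a polynomial rate is possible if and only if $\beta p>1$, whether or not $(a_0,a,\Sigma)$ is known.

The choice $\zeta=\beta$ gives the minimax rate of Theorem 3. Its trace condition is automatic for $\beta=1$. In Example 1 with $b\le\alpha$, it follows from $\beta p>1$.

## 5 Conclusion

In an additive model, direct and indirect pathways can be separated even when the mediator determines the exposure. The governing quantity is the product of the regularity of the outcome regression and the order of overlap. For Gaussian mediators, this product and the number of exposure levels determine the minimax rate. Above the threshold, a finely graded exposure turns a logarithmic rate into a polynomial one.

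All the results use additivity. The matching bounds concern Gaussian location models, and we do not claim that Theorem 2 is optimal for a particular kernel. The upper bounds for finite $K$ and for $\beta p\le1$ use the mediator law. When that law is unknown and $\operatorname{tr}(\Sigma^\beta)=\infty$, the optimal polynomial exponent remains open.

## Supplementary Material

Constants $c,C$ may change from line to line and depend only on the parameters named in the result being proved.

### S1 Proof of Theorem 1

By Assumption 2 and Jensen's inequality, any Hilbert-valued $f$ with $\beta$-Hölder constant $L$ satisfies
$$\Big\|\int f\,r_{z,z'}\,dG_z-\int f\,dG_{z'}\Big\|\le LA^\beta d_X(z,z')^{\beta p}.\tag{5}$$

**(a)** Subtracting two solutions, we may assume that $\gamma(X)+\Psi(M)=0$ almost surely. We must show that both effects vanish. The function
$$z\mapsto\iint\min\{1,\|\Psi(m)-\Psi(m')\|\}\,dG_z(m)\,dG_z(m')$$
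is continuous and vanishes for almost every exposure. It therefore vanishes on the support of $X$. For every $z$ in that support, $\Psi=\psi(z)$ holds $G_z$-almost surely, and (5) gives
$$\|\psi(z)-\psi(z')\|\le LA^\beta d_X(z,z')^{\beta p}.$$
Cut $\Gamma$ into $J$ pieces of equal length. Summing the increments gives $\|\mathrm{NIE}\|\le CJ^{1-\beta p}$, which tends to zero. The last display also shows that $\psi$ is continuous on the support. Hence $\gamma=-\psi$ there, and $\mathrm{NDE}=0$.

**(b)** Let $\xi_0,\xi_1,\dots$ be independent with density $f(u)\propto(1-u^2)_+^{\lceil p\rceil}$, and set
$$M_j(z)=2^{-j(p-1)}z+2^{-jp}\xi_j=2^{-jp}(2^jz+\xi_j).$$

*Overlap.* Let $\delta=z'-z\ne0$ and $t_j=2^j\delta$. Passing from $G_z$ to $G_{z'}$ replaces $\xi_j$ by $\xi_j+t_j$. We approximate this shift by variables $\tilde\xi_j$, as follows.

- If $|t_j|>1/3$, put $\tilde\xi_j=\xi_j$.
- If $|t_j|\le1/3$, put $\tilde\xi_j=\xi_j+t_j$ on the event $|\xi_j|\le1-3|t_j|$. Otherwise let $\tilde\xi_j$ be a fresh draw from $f$.

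A fresh draw has probability at most $C|t_j|^{\lceil p\rceil+1}$. If $|u-t_j|\le1-3|t_j|$, then $1-|u|\ge\frac23(1-|u-t_j|)$. So the density $\tilde f_j$ of $\tilde\xi_j$ is at most $Cf$. Also $\int|\tilde f_j-f|\le C|t_j|$, whence $\int\tilde f_j^2/f\le1+C|t_j|$.

Only coordinates with $|t_j|\le1/3$ are changed, and these $|t_j|$ sum to at most $2/3$. The law of $(2^{-jp}(2^jz+\tilde\xi_j))_j$ therefore has a density $r_{z,z'}$ with respect to $G_z$, with bounded second moment. Its $\mathcal W_1$ distance from $G_{z'}$ is at most
$$C\sum_{|t_j|\le1/3}2^{-jp}|t_j|^{\lceil p\rceil+1}+\sum_{|t_j|>1/3}2^{-jp}|t_j|\le C|\delta|^p .$$
Thus Assumption 2 holds, and part (a) applies when $\beta p>1$.

*Failure of identification.* If $m\in\operatorname{supp}G_z$ and $m'\in\operatorname{supp}G_{z'}$, then for all $j\ge0$,
$$|z-z'|\le2^{1-j}+2^{j(p-1)}\|m-m'\|.$$
Optimizing over $j$ gives $|z-z'|\le C\min\{1,\|m-m'\|^{1/p}\}$. The supports are therefore disjoint. Moreover, the function equal to $z$ on $\operatorname{supp}G_z$ is $\beta$-Hölder for every $\beta\le1/p$.

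A real Hölder function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Call the extension $\Psi$ and put $\gamma(z)=-z$, both multiplied by a unit vector of $\mathcal H$. Then $\gamma(X)+\Psi(M)=0$, as for the zero pair, but both effects have norm one. ∎

### S2 Proof of Lemma 1

For $0<|\delta|\le1$, take $\epsilon=|\delta|^p$. By (2),
$$\mathbb E\,r^\epsilon_\delta(U)^2=\exp(\delta^2\|\Sigma^{1/2}w_\epsilon\|^2)\le e^{C_0^2}.$$
The reweighted $G_z$ differs from $G_{z+\delta}$ by a translation of length $|\delta|\,\|a-\Sigma w_\epsilon\|\le C_0|\delta|^p$, because $sp=p-1$. This proves the overlap claim.

For $j\ge0$, take $\epsilon=2^{-jp}$ and define
$$\ell_j(m)=\langle w_\epsilon,m-a_0\rangle/\langle w_\epsilon,a\rangle.$$
Then $\ell_j(M(z))=z+Z_j$, where the $Z_j$ are centered, jointly Gaussian and do not depend on $z$. By (2),
$$\operatorname{sd}(Z_j)\le\frac{\epsilon}{k(\epsilon)}\le\frac{2^{-j}}{c_0},\qquad\operatorname{Lip}(\ell_j)\le\frac1{k(\epsilon)}\le\frac{2^{j(p-1)}}{c_0}.\tag{6}$$
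Hence $\ell_j\to z$ holds $G_z$-almost surely, which proves singularity. ∎

### S3 Proof of Theorem 2

The estimation error equals $E_1+R_{VM}E_2$, where
$$E_1=R_{VX}\sum_i\omega_i\tau_X(X_i)+R_{VM}\sum_i(\omega_i-v_i)\tau_M(M_i)+\sum_i\omega_iW_i,$$
$$E_2=\sum_iv_i\tau_M(M_i)-\Phi(x)+\Phi(x^*)=R_{MX}\Big\{\sum_iv_i\tau_X(X_i)-\Delta\Big\}+\sum_iv_i\{\tau_M(M_i)-\Phi(X_i)\}.$$
Given all exposures and mediators, $E_1$ has second moment at most $2L_0^2Q_n^2$. Given all exposures, $E_2$ has second moment at most $L_0^2P_n^2$. Markov's inequality, applied conditionally to each term at level $q/2$, proves the coverage statement. It remains to bound $\mathbb EP_n^2$ and $\mathbb EQ_n^2$.

Let $u=(\Sigma_X+n^{-1})^{-1}\Delta$ and insert the weights $u(X_i)/n$ in the definition of $P_n^2$. Since $\Sigma_Xu-\Delta=-u/n$,
$$\mathbb EP_n^2\le n^{-2}\|u\|^2+2n^{-1}\langle u,\Sigma_Xu\rangle\le2\rho_n^2.$$

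For $Q_n$, fix $\delta\le1$. Choose points $x^*=z_0,\dots,z_J=x$ on $\Gamma$ with consecutive distances at most $\delta$ and with $J$ minimal. Then $J\le C/\delta$, and minimality gives $d_X(z_i,z_j)>\delta$ whenever $|i-j|\ge2$. Each exposure therefore lies in at most two of the open balls $B_j$ of radius $\delta/2$ about $z_j$. Define
$$g(X,M)=\sum_{j=1}^J\frac{1\{X\in B_j\}}{P(X\in B_j)}\{r_{X,z_j}(M)-r_{X,z_{j-1}}(M)\}.$$
We have $\mathbb E[g\mid X]=0$ and $\mathbb Eg^2\le8AJ/\pi(\delta)$. Applying (5) to $\tau_M$ and telescoping gives
$$\|\mathbb E[g\,\tau_M(M)]-\Phi(x)+\Phi(x^*)\|\le C\delta^{\beta p-1}.$$
Inserting the weights $g(X_i,M_i)/n$ in the definition of $Q_n^2$ now yields
$$\mathbb EQ_n^2\le C\big\{\delta^{2(\beta p-1)}+n^{-1}\mathbb Eg^2+\mathbb E\|E_2\|^2\big\},$$
which is the stated bound.

Finally, $\pi(\delta)>0$ because $\Gamma$ is a compact subset of the support. Functions in $\ker\Sigma_X$ are continuous and vanish on the support, so $\Delta\perp\ker\Sigma_X$. The spectral theorem then gives $\rho_n\to0$, and the bound tends to zero. ∎

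### S4 Proof of Theorem 3: Upper Bounds

Take $J\le K$. Each $I_j$ then has probability at least $1/(4J)$. With $\epsilon=(Jt)^{-p}$ and $|\delta|\le1/J$, (2) gives
$$|\delta|\,\|\Sigma^{1/2}w_\epsilon\|\le C_0t,\qquad|\delta|\,\|a-\Sigma w_\epsilon\|\le C_0J^{-p}t^{1-p}.$$
By the Cameron–Martin formula,
$$\mathbb E[r^\epsilon_\delta(U)V\mid X=z]=\gamma(z)+\mathbb E\,\Psi(a_0+za+\delta\Sigma w_\epsilon+U).$$
The last term is within $(C_0J^{-p}t^{1-p})^\beta$ of $\psi(z+\delta)$. In the mean of (3), $\gamma$ cancels and the values of $\psi$ telescope.

For the variance, note that $\mathbb E[\|V\|^2\mid X,M]\le C(1+\|U\|^2)$, $\mathbb E\|U\|^4\le3$ and $\mathbb E\,r^\epsilon_\delta(U)^4\le e^{6C_0^2t^2}$. The Cauchy–Schwarz inequality bounds the second moment of the contribution of one observation by $CJ^2e^{Ct^2}$. Therefore
$$\mathbb E\|\widehat{\mathrm{NIE}}_{J,t}-\mathrm{NIE}\|\le CJ^{1-\beta p}\big\{t^{-\beta(p-1)}+e^{Ct^2}N^{-1/2}\big\},\qquad N=nJ^{-2\beta p}.$$
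If $N\ge1$, take $t^2=\max(1,c\log N)$ with $c$ small. The expression in braces is then at most $C\{\log(e+N)\}^{-\beta(p-1)/2}$. Choose $J=1$ when $\beta p\le1$, and $J=\min(K,\lfloor n^{1/(2\beta p)}\rfloor)$ when $\beta p>1$. ∎

### S5 Proof of Theorem 3: Lower Bounds

We construct a Hölder function of the mediator that almost reproduces the exposure.

**Lemma S1.** *Let $F:\Omega_M\to\mathbb R$ satisfy $F(a_0)=0$, and suppose $\|F-z\|_{L^2(G_z)}\le e_n\le1/4$ for all $z$ in the support of $X$. Let $\theta\in(0,1]$ be such that $\theta F$ has $\beta$-Hölder constant at most one and $n\theta^2e_n^2\le1$. Then the minimax risks for the NIE and the NDE are at least $\theta/8$.*

*Proof.* Work along one unit vector of $\mathcal H$, with $W$ standard normal and independent of $(X,M)$. Compare the zero model with $\gamma(z)=-\theta z$ and $\Psi=\theta F$. Their indirect effects differ by at least $\theta/2$, and their direct effects differ by $\theta$.

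The Kullback–Leibler divergence between the two laws of the data is $n\theta^2\mathbb E\{F(M)-X\}^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $\theta/4$. ∎

By (6), the affine function $\ell_J$ reproduces $X$ accurately but is steep. We write it as a sum of corrections and truncate each one outside its likely range.

**Lemma S2.** *Let $t\ge1$, and let $0\le j_0\le J$ be integers with $2^{j_0}\le t$. Put $t_j=(t^2+J-j)^{1/2}$. There is a function $F$ with $F(a_0)=0$ such that, for all $z\in[0,1]$ and all $m,m'$,*
$$\|F-\ell_J\|_{L^2(G_z)}\le C2^{-J}e^{-t^2},\tag{7}$$
$$|F(m)-F(m')|\le C\sum_{j=j_0}^J\min\{2^{j(p-1)}\|m-m'\|,\;t_j2^{-j}\}.\tag{8}$$
*If $\beta p>1$, its $\beta$-Hölder constant is at most $Ct^{1-\beta}2^{J(\beta p-1)}$.*

*Proof.* Let $[y]_T$ denote the truncation of $y$ to $[-T,T]$. Put $b_j=3\cdot2^{-j}/c_0$ and $T_j=2b_jt_j$, and define
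$$F=[\ell_{j_0}]_{1+T_{j_0}}+\sum_{j=j_0+1}^J[\ell_j-\ell_{j-1}]_{T_j}.$$
A centered normal variable $Z$ with standard deviation at most $b$ satisfies
$$\|(|Z|-T)_+\|_{L^2}\le b\,e^{-T^2/(4b^2)}.\tag{9}$$
Indeed, the left side increases with the variance, and at standard deviation $b$ the bound follows by using $(T+u)^2\ge T^2+u^2$ in the normal density.

By (6), both $Z_j$ and $Z_j-Z_{j-1}$ have standard deviation at most $b_j$. The truncation at level $j$ thus changes its term by at most $b_je^{-t_j^2}$ in $L^2(G_z)$. Summing gives (7), since $\sum_{i\ge0}(2/e)^i<\infty$.

The term at level $j$ has Lipschitz constant at most $C2^{j(p-1)}$ and absolute value at most $Ct_j2^{-j}$. For the first term this uses $2^{j_0}\le t$. This proves (8).

Finally, $\min(y,y')\le y^\beta y'^{\,1-\beta}$ bounds the Hölder constant by $C\sum_jt_j^{1-\beta}2^{j(\beta p-1)}$. Since $t_j\le t(1+J-j)^{1/2}$, this is at most $Ct^{1-\beta}2^{J(\beta p-1)}$ when $\beta p>1$. ∎

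In the three cases below, $C'$ is a sufficiently large constant, which in particular ensures $e_n\le1/4$. The small constant $c$ is chosen afterwards.

**Case 1: $\beta p>1$, the first term.** Take $t=1$, $j_0=0$ and the least $J$ with $2^J\ge C'n^{1/(2\beta p)}$. By (6) and (7), we may take $e_n=C2^{-J}$. For $\theta=c2^{-J(\beta p-1)}$, the Hölder condition holds and
$$n\theta^2e_n^2\le Cc^2n2^{-2J\beta p}\le1.$$
Lemma S1 gives a lower bound of order $n^{-(\beta p-1)/(2\beta p)}$ for every $K$.

**Case 2: $\beta p>1$, the second term.** We may assume $N=nK^{-2\beta p}\ge1$, since otherwise Case 1 gives the larger bound. Take $t^2=\log(e+N)$, $j_0=0$ and the least $J$ with $2^J\ge C'Kt$.

Let $S:\mathbb R\to\mathbb R$ equal $i/K$ within distance $1/(4K)$ of $i/K$, for every integer $i$, and be linear in between. Then $S(u)-u$ is 1-Lipschitz and bounded by $1/(4K)$. Set
$$\tilde F=F+S(\ell_J)-\ell_J.$$
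Its Hölder constant is at most
$$Ct^{1-\beta}2^{J(\beta p-1)}+C2^{J\beta(p-1)}K^{\beta-1}\le CK^{\beta p-1}t^{\beta(p-1)}.$$
At a design point $z$ we have $|S(z+Z_J)-z|\le2\{|Z_J|-1/(4K)\}_+$. Also $1/(4K)\ge2b_Jt$ for $C'$ large. By (7) and (9),
$$\|\tilde F-z\|_{L^2(G_z)}\le C2^{-J}e^{-t^2}\le\frac1{4KN}=:e_n.$$
For $\theta=cK^{1-\beta p}t^{-\beta(p-1)}$ we get $n\theta^2e_n^2\le c^2/N\le1$. Lemma S1, applied to $\tilde F$, gives the second term.

**Case 3: $\beta p\le1$.** Take $t^2=\log(en)$, $j_0=\lfloor\log_2t\rfloor$ and the least $J$ with $2^J\ge C'n$. Then $t_j\le Ct$, and we may take $e_n=1/(4n)$.

Write $d=\|m-m'\|$. The sum in (8) is at most $Ct2^{-j_0}\le C$. Splitting it where $2^{jp}=t/d$ gives two geometric series, so it is also at most $Ct^{1-1/p}d^{1/p}$. Since $\min(1,y)\le y^{\beta p}$,
$$|F(m)-F(m')|\le Ct^{\beta(p-1)}d^\beta.$$
Lemma S1 applies with $\theta=ct^{-\beta(p-1)}$, for every $K$. This completes the proof of Theorem 3. ∎

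*Proof of Remark 1.* For $K=1$, let $F=\varphi(\ell_J)$, where $\varphi:\mathbb R\to[0,1]$ is smooth, equals zero below $1/4$ and equals one above $3/4$. Take the least $J$ with $2^J\ge C'\sqrt{\log(en)}$. By (6), $e_n\le1/(4n)$, and the derivatives of $F$ up to order $l$ are bounded by $C2^{Jl(p-1)}$. Apply Lemma S1 with $\theta=c2^{-Jl(p-1)}$.

For the second claim, use $F=\ell_J$ in Case 1 with $\beta=1$. ∎

### S6 Proof of Theorem 4

Define $\Sigma_{VU}w=\mathbb E[\langle w,U\rangle V]$. We first show that this linear cross-covariance determines the nonlinear indirect effect.

**Lemma S3.** *Under the conditions of Theorem 4, for every $w$ and every $\epsilon\in(0,1]$,*
$$\|\Sigma_{VU}w\|\le\|\Sigma w\|^\beta\|\Sigma^{1/2}w\|^{1-\beta},\qquad\|\Sigma_{VU}w_\epsilon-\mathrm{NIE}\|\le C\epsilon^{s+\beta-1}.\tag{10}$$

*Proof.* Let $D_w(m)=\mathbb E[\langle w,U\rangle\Psi(m+U)]$. Both $\gamma(X)$ and $W$ are uncorrelated with $U$, so
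$$\Sigma_{VU}w=\int_0^1D_w(a_0+za)\,dz.$$
Put $\sigma=\|\Sigma^{1/2}w\|$. If $\sigma=0$, then $D_w=0$. Otherwise write $U=U'+\xi\Sigma w/\sigma$, where $\xi=\langle w,U\rangle/\sigma$ is standard normal and independent of $U'$. Subtracting $\Psi(m+U')$ inside the expectation gives
$$\sup_m\|D_w(m)\|\le\sigma(\|\Sigma w\|/\sigma)^\beta\,\mathbb E|\xi|^{1+\beta}\le\|\Sigma w\|^\beta\sigma^{1-\beta}.\tag{11}$$
This proves the first claim.

Let $\epsilon_j=2^{-j}\epsilon$, $D_j=D_{w_{\epsilon_j}}$ and $h_j=\Sigma w_{\epsilon_j}$. By (2) and (11),
$$\sup_m\|D_j(m)-D_{j+1}(m)\|\le C\epsilon_j^{s\beta}\epsilon_j^{(s-1)(1-\beta)}=C\epsilon_j^{s+\beta-1}.$$
Since $s+\beta>1$, the bounded continuous functions $D_j$ converge uniformly to a limit $D$, with $\sup_m\|D_0(m)-D(m)\|\le C\epsilon^{s+\beta-1}$.

By the Cameron–Martin formula, $D_j$ is the derivative of $m\mapsto\mathbb E\Psi(m+U)$ in the direction $h_j$. Hence
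$$\mathbb E\Psi(a_0+h_j+U)-\mathbb E\Psi(a_0+U)=\int_0^1D_j(a_0+zh_j)\,dz .$$
By (2), $h_j\to a$. Passing to the limit gives $\mathrm{NIE}=\int_0^1D(a_0+za)\,dz$, and the second claim follows. ∎

Now take $\epsilon=\sqrt\lambda$, which is at most one for $n\ge n_0$. Write
$$\|w\|_\lambda=\|(\Sigma+\lambda)^{1/2}w\|,\qquad\Lambda=\|(\Sigma+\lambda)^{1/2}R(\Sigma+\lambda)^{1/2}\|_{OP},\qquad u=\epsilon^{s-1}\ge1.$$
Assumption 4 gives $\|Ra\|_\lambda\le C\Lambda u$ and $\langle a,Ra\rangle\le C\Lambda u^2$.

**Step 1: preliminary bounds.** Apply Bessel's inequality to the standardized principal components of $U$. It shows that $\Sigma_{VU}=B\Sigma^{1/2}$ with $\|B\|_{HS}^2\le\mathbb E\|V\|^2\le C$.

By normal regression theory, $\hat\Sigma$ is independent of $\hat a$ and has the law of $\nu^{-1}\sum_{i\le\nu}U_i\otimes U_i$. Given the exposures, $\hat a-a\sim\mathcal N(0,\Sigma/S_X)$, where $S_X=\sum_i(X_i-\bar X)^2$ in the first subsample.

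We have $\mathbb ES_X^{-1}\le C/n$. To see this, bound $S_X$ below by the total of the within-group sums of squares over disjoint groups of four observations. Each of these has an integrable reciprocal, and the arithmetic–harmonic mean inequality applies.

We use the following result of Koltchinskii and Lounici (2017). For $\nu$ independent centered Gaussian elements with covariance $S$, $\|S\|_{OP}\le1$, and for $y\ge1$, the sample covariance satisfies
$$\|\hat S-S\|_{OP}\le C\Big\{\sqrt{(\operatorname{tr}S+y)/\nu}+(\operatorname{tr}S+y)/\nu\Big\}$$
with probability at least $1-e^{-y}$, where $C$ is absolute. Apply it to the elements $(\Sigma+\lambda)^{-1/2}U_i$, for which
$$\operatorname{tr}S=\operatorname{tr}\{\Sigma(\Sigma+\lambda)^{-1}\}\le\lambda^{-\zeta}A_0=n/C_*.$$
For $C_*$ large, $\|\hat S-S\|_{OP}\le1/2$, and hence $\Lambda\le2$, with probability at least $1-e^{-cn}$. Since $\Lambda\le1+1/\lambda$ always, $\mathbb E\Lambda^4\le C$. Also $\mathbb E\|(\Sigma+\lambda)^{-1/2}(\hat a-a)\|^2\le C$, so $\mathbb E\|\hat w\|_\lambda\le Cu$.

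**Step 2: the second subsample.** Condition on $\hat w$ and put $y_i=\langle\hat w,U_i\rangle$. The vector with entries $\langle\hat w,\hat U_i\rangle$ equals $y-\Pi y$, where $\Pi$ is a rank-two projection that depends only on the exposures.

The average of the $y_iV_i$ has mean $\Sigma_{VU}\hat w$ and variance at most $C\|\hat w\|_\lambda^2/n$, by the moment bounds in Section S4. Further,
$$\Big\|\sum_i(\Pi y)_iV_i\Big\|\le|\Pi y|\Big(\sum_i\|V_i\|^2\Big)^{1/2},\qquad\mathbb E|\Pi y|^2=2\|\Sigma^{1/2}\hat w\|^2.$$
Averaging over the first subsample gives
$$\mathbb E\|\widehat{\mathrm{NIE}}_\lambda-\Sigma_{VU}\hat w\|\le Cu/\sqrt n .$$

**Step 3: the slope.** By independence of $\hat a$ and $\hat\Sigma$, and since $0\le\eta\le1$,
$$\mathbb E\|\Sigma_{VU}\eta R(\hat a-a)\|^2\le\mathbb E\|B\Sigma^{1/2}R\Sigma^{1/2}\|_{HS}^2\;\mathbb ES_X^{-1}\le C/n .$$

**Step 4: fluctuation of $\Sigma_{VU}\eta Ra$.** Represent $\hat\Sigma$ as in Step 1. The derivatives with respect to $U_i$ in a direction $h$ are
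$$\partial R=-\nu^{-1}R(h\otimes U_i+U_i\otimes h)R,\qquad\partial\eta=-2\lambda\nu^{-2}\langle R^2U_i,h\rangle .$$
The Gaussian Poincaré inequality bounds the variance by the expected sum of squared derivatives, taken over $i$ and over the directions $h=\Sigma^{1/2}e_j$ for an orthonormal basis $(e_j)$. That sum is at most
$$\frac3\nu\|\Sigma_{VU}R\Sigma^{1/2}\|_{HS}^2\|\hat\Sigma^{1/2}Ra\|^2+\frac3\nu\|\Sigma_{VU}R\hat\Sigma^{1/2}\|_{HS}^2\|\Sigma^{1/2}Ra\|^2+\frac{12\lambda^2}{\nu^4}\|\Sigma_{VU}Ra\|^2\sum_i\|\Sigma^{1/2}R^2U_i\|^2 .$$
Because $R\hat\Sigma R\preceq R$ and $\|\Sigma^{1/2}R\Sigma^{1/2}\|_{OP}\le\Lambda$, each of the first two terms is at most $C\Lambda^3u^2/\nu$. For the third, $\|\lambda R\|_{OP}\le1$ gives
$$\lambda^2\sum_i\|\Sigma^{1/2}R^2U_i\|^2\le\Lambda\sum_i\langle U_i,RU_i\rangle=\Lambda\nu\operatorname{tr}(\hat\Sigma R)\le\Lambda\nu^2,$$
so it is at most $C\Lambda^3u^2/\nu^2$. With $\bar w=\mathbb E[\eta Ra]$, we conclude that
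$$\mathbb E\|\Sigma_{VU}(\eta Ra-\bar w)\|\le Cu/\sqrt n .$$

**Step 5: bias.** Gaussian integration by parts gives $\mathbb E[U_i\langle U_i,Ra\rangle]=\Sigma\,\mathbb E\nabla_{U_i}\langle U_i,Ra\rangle$, where
$$\nabla_{U_i}\langle U_i,Ra\rangle=Ra-\nu^{-1}\langle U_i,RU_i\rangle Ra-\nu^{-1}\langle U_i,Ra\rangle RU_i.$$
Average over $i$ and use $\hat\Sigma R=I-\lambda R$. This gives the identity
$$a-\lambda\,\mathbb E[Ra]=\Sigma w^\circ,\qquad w^\circ=\bar w-\nu^{-1}\mathbb E[R\hat\Sigma Ra].$$
Since $R\hat\Sigma R\preceq R$, we have $\|\bar w-w^\circ\|_\lambda\le Cu/n$ and $\|w^\circ\|_\lambda\le Cu$. In particular, $\|\Sigma_{VU}(\bar w-w^\circ)\|\le Cu/n$. Moreover,
$$\|a-\Sigma w^\circ\|\le\lambda\,\mathbb E\|Ra\|\le\epsilon\,\mathbb E\|Ra\|_\lambda\le C\epsilon^s.$$
Together with (2), these bounds give
$$\|\Sigma(w^\circ-w_\epsilon)\|\le C\epsilon^s,\qquad\|\Sigma^{1/2}(w^\circ-w_\epsilon)\|\le C\epsilon^{s-1}.$$
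The two parts of (10) then yield $\|\Sigma_{VU}w^\circ-\mathrm{NIE}\|\le C\epsilon^{s+\beta-1}$.

Combining Steps 2–5,
$$\mathbb E\|\widehat{\mathrm{NIE}}_\lambda-\mathrm{NIE}\|\le C\big(\epsilon^{s+\beta-1}+\epsilon^{s-1}n^{-1/2}\big).$$
Finally, $n^{-1/2}\asymp\epsilon^\zeta\le\epsilon^\beta$ and $s+\beta-1=(\beta p-1)/p$, which give the stated rate. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Annals of Statistics* 34.

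D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society B* 74.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* 25.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Lindquist, M. A. (2012). Functional causal mediation analysis with an application to brain connectivity. *Journal of the American Statistical Association* 107.

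Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics* 6.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* 40.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Tan, W., Li, B. and Xue, L. (2026). A unified framework for nonlinear mediation analysis of random objects. arXiv:2603.29058.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: Efficiency bounds, multiple robustness and sensitivity analysis. *Annals of Statistics* 40.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* 67.

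Zhang, Y., Chen, Y.-C. and Giessing, A. (2024). Nonparametric inference on dose-response curves without the positivity condition. arXiv:2405.09003.
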